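# The Sharp Inhibition Threshold for Principal Component Encoding by Symmetric, Lateral Inhibited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the symmetric network of Brause (1996), in which $m\ge2$ completely connected neurons with unit weight vectors maximize their output variances under a cross-correlation penalty of strength $\beta$. It was asserted there that all extremes of the objective function consist of eigenvectors of the input correlation matrix. This is false in general, and we determine how much inhibition is needed to exclude the other minima.

Let $\lambda_m>0$ be the $m$-th largest eigenvalue. We compute a constant $c_m$ such that, for $\beta\lambda_m>c_m$, every stationary point either performs a principal component analysis (PCA) or has a direction of negative curvature. The constant is optimal for every $m$: at each smaller value of $\beta\lambda_m$, some input has a local minimum containing no eigenvector. We have $c_2=c_3=1/2$, and $c_m$ then increases to 1. The corresponding optimal constant for global minima is $1/2$ for all $m$.

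Above the threshold and under an explicit bound on the learning rate, the averaged discrete learning rule, including the learning of the lateral weights, converges to a PCA from almost every initial state. We also determine the global minima for a class of locally connected networks.

**Keywords** Principal component analysis, Lateral inhibition, Spurious minima, Global convergence, Cellular neural network.

## 1. INTRODUCTION

Transform coding replaces a sensor signal by a few uncorrelated coefficients. Projection on the leading eigenvectors of the correlation matrix does this with the least mean squared error among linear codes. A network of identical neurons has no built-in order by which to distribute these eigenvectors, so the distribution must be produced by mutual inhibition. We ask how strong this inhibition has to be.

### 1.1 The Objective Function

Let the input $\mathbf x\in\mathbb R^n$ have the correlation matrix $C=\langle\mathbf x\mathbf x^T\rangle$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $e_1,\dots,e_n$. For the completely connected network we always assume $2\le m\le n$, $\lambda_m>0$ and $\beta>0$. Neuron $i$ has the output $w_i^T\mathbf x$. Brause (1996) proposed to minimize

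$$R(w_1,\dots,w_m)=\frac\beta4\sum_i\sum_{j\ne i}(w_i^TCw_j)^2-\frac12\sum_iw_i^TCw_i,\qquad |w_i|=1. \tag{1.1}$$

The theorem in his Appendix A states that all $w_i$ are eigenvectors of $C$ at an extremum. For obtaining different eigenvectors he derives the condition $\beta\lambda_m>1/4$. After a local analysis of one neuron, with the others held fixed, he recommends $\beta\lambda_m>2$.

The theorem needs an additional hypothesis, as Section 3 shows. The Lagrange equations only make $w_i$ an eigenvector of a matrix which depends on the other weights, and this matrix need not commute with $C$. We replace the theorem by a classification of all local minima, valid under the weakest possible strict lower bound on $\beta\lambda_m$ for each $m$.

### 1.2 Earlier Work on Symmetric PCA Networks

The closest earlier work is that of Leen (1991). For a closely related model with implicit weight normalization, he found the critical coupling $1/(\lambda_i+\lambda_j)$ for the local stability of the PCA solution. His bifurcation analysis also showed that equilibria made of mixed eigenvectors occur, and that other equilibria or limit cycles can coexist with the PCA solution. The same critical coupling appears in our Appendix C. It does not decide whether there are minima far from the PCA solution.

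Global results are known for other objective functions. Baldi and Hornik (1989) excluded spurious minima for linear autoencoders, and Hauser and Eftekhari (2018) for PCA by symmetric functions. Chen et al. (2025) excluded them for three eigenvalue models with unit-length columns. Möller (2020a,b) analysed the fixed points of fully symmetric PCA rules derived under an orthonormality constraint, and Chavent and Chavent (2024) studied PCA objectives without that constraint. Lipshutz and Lipshutz (2026) proved, for one ratio of the learning rates, that the continuous-time similarity matching network reaches the principal subspace from almost every initial state. None of these results covers eqn (1.1).

Our main step transfers the second-order conditions for $R$ to a function of symmetric matrices with fixed spectrum. There, plane rotations of Jacobi's type are admissible, and they give one inequality for each pair of neurons. Above the threshold, a sharp cubic trace estimate shows that these inequalities force all cross-correlations to vanish.

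## 2. THE SYMMETRIC MODEL

### 2.1 The States of the Network

We collect the weights as the columns of an $n\times m$ matrix $W$. The matrices with unit columns form a product of spheres $\mathcal M$. Let $\operatorname{off}$ set the diagonal of a matrix to zero, and let $\|\cdot\|$ be the Frobenius norm. Then

$$G=W^TCW,\qquad R(W)=\tfrac\beta4\|\operatorname{off}G\|^2-\tfrac12\operatorname{tr}G .$$

We call $W$ a *PCA state* if its columns are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$, in any order. We call $W$ a *second-order point* if it is stationary for $R$ on $\mathcal M$ and the Hessian on $\mathcal M$ is positive semidefinite there. Every local minimum is a second-order point.

### 2.2 The Learning of the Weights

We use the averaged Hebbian rule of Brause (1996), with a constant rate $0<\eta\le1$ for the lateral weights:

$$\tilde w_i=w_i(t)+\gamma\, C\Big(w_i(t)+\beta\sum_{j\ne i}u_{ij}(t)w_j(t)\Big),\qquad w_i(t+1)=\tilde w_i/|\tilde w_i|, \tag{2.1}$$

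$$u_{ij}(t+1)=(1-\eta)\,u_{ij}(t)-\eta\,w_i(t+1)^TCw_j(t+1),\qquad i\ne j. \tag{2.2}$$

For $\eta=1$ this is, after the first step, his deterministic iteration (2.12). The state space consists of the pairs $(W,U)$ with $W\in\mathcal M$ and $U=(u_{ij})$ symmetric, $u_{ii}=0$, $|u_{ij}|\le\lambda_1$. The rule maps it into itself. "Almost every" refers to the product of surface measure and Lebesgue measure.

### 2.3 Conditions for the Learned Fixed Points

#### 2.3.1 The Inhibition Factor β

Define

$$f_m(y)=\frac{(1-y)\,(1+(2m-3)y)}{2\,(1+(m-1)y)},\qquad c_m=\max_{0\le y\le1}f_m(y). \tag{2.3}$$

With $z=1+(m-1)y\in[1,m]$ we have

$$2(m-1)^2f_m=2(m^2-m-1)-(2m-3)z-m(m-2)/z .$$

Maximizing over $z$ gives

$$c_2=\frac12,\qquad c_m=\frac{m^2-m-1-\sqrt{m(m-2)(2m-3)}}{(m-1)^2}\quad(m\ge3). \tag{2.4}$$

In particular $\frac12\le c_m<1$ and $c_m=1-\sqrt{2/m}+O(1/m)$.

**Table 1** *The inhibition threshold*

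| $m$ | 2 | 3 | 4 | 8 | 16 | 64 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $c_m$ | 0.5 | 0.5 | 0.519 | 0.613 | 0.704 | 0.838 | 1 |

**Theorem 1 (local minima).**

(a) *If $\beta\lambda_m>c_m$, every second-order point of $R$ is a PCA state. The eigenvalues need not be distinct.*

(b) *For all $n\ge m\ge2$, $\beta>0$ and $0<c<c_m$, there is a positive definite $C$ with distinct eigenvalues and $\beta\lambda_m=c$ for which $R$ has a local minimum at which no $w_i$ is an eigenvector of $C$.*

The two parts are proved in Appendices A and B. The global minima, treated in Appendix C, have a threshold which does not depend on $m$.

**Theorem 2 (global minima).** *If $\beta\lambda_m>1/2$, the global minima of $R$ are exactly the PCA states. For each $0<c<1/2$ there is a $C$ with $\beta\lambda_m=c$ for which no PCA state is a local minimum.*

For $m\ge4$ there is thus an interval $1/2<\beta\lambda_m<c_m$ in which the PCA is always optimal, while worse local minima exist for some inputs.

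#### 2.3.2 The Learning Rate γ

Appendix D carries Theorem 1 over to the learning process.

**Theorem 3 (convergence).** *Let $0<\eta\le1$ and*

$$0<\gamma\le\frac{\eta}{10\,(\lambda_1+m\beta\lambda_1^2)}. \tag{2.5}$$

(a) *Every trajectory of (2.1), (2.2) converges. In the limit, $W$ is stationary for $R$ and $U=-\operatorname{off}G$.*

(b) *If $\beta\lambda_m>c_m$, then for almost every initial state $W(t)$ converges to a PCA state and $U(t)\to0$. If in addition $\lambda_1,\dots,\lambda_m$ are simple eigenvalues, these trajectories converge geometrically.*

(c) *For the inputs of Theorem 1(b), a nonempty open set of initial states leads to limits in which no $w_i$ is an eigenvector.*

The order $1/(m\beta\lambda_1^2)$ in (2.5) cannot be improved for large $m$; see the end of Appendix D.

## 3. EXAMPLES OF MIXED MINIMA

### 3.1 A Global Minimum without Eigenvectors

Let $m=n=2$, $C=\operatorname{diag}(3,2)$ and $\beta=1/6$, so that $\beta\lambda_2=1/3>1/4$. Pairs of unit eigenvectors give the values $R=-5/2$, $-9/4$ and $-5/3$. The vectors $w_{1,2}=(4/5,\pm3/5)^T$ give $R=-2.52$. Hence no global minimum consists of eigenvectors, and the theorem of Brause (1996) fails as stated.

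### 3.2 A Local Minimum beside an Optimal PCA

Let $m=n=9$, $C=\operatorname{diag}(16,\dots,16,7)$ and $\beta=1/12$. Since $\beta\lambda_9=7/12$, the PCA states are the global minima, with $R=-67.5$.

The construction of Appendix B with $y=1/8$ gives a local minimum in which all output variances are $15.5$ and all cross-correlations are $-1.5$. Its value is $R=-66.375$. The projections of the nine weights on the leading eigenspace form a regular simplex, and every weight carries the same small share of the ninth eigenvector.

## 4. SELF-ORGANIZATION IN CELLULAR NETWORKS

Now allow any number of neurons, and let only the pairs joined in a graph $\Gamma$ inhibit each other. The objective function becomes

$$R_\Gamma=\frac\beta2\sum_{\{i,j\}\in\Gamma}G_{ij}^2-\frac12\sum_iG_{ii}.$$

### 4.1 The Eigenvector Jets as Global Minima

Fix a partition of the neurons into completely connected groups of at most $k\le n$ members. Call a labelling $\ell$ *admissible* if connected neurons have different labels and each group of size $s$ carries the labels $1,\dots,s$.

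**Corollary.** *Suppose that an admissible labelling exists, that $\lambda_1,\dots,\lambda_k$ are simple, and that $\beta\lambda_k>1/2$. Then the global minima of $R_\Gamma$ are exactly the states $w_i=\pm e_{\ell(i)}$ with $\ell$ admissible.*

**Proof:** Drop the nonnegative terms between different groups. Apply Theorem 2 to each group, or the Rayleigh principle to a group of size one. The resulting lower bound is attained exactly when each group is in a PCA state and the dropped terms vanish. These are the admissibly labelled states. Q.E.D.

For a chain of eight neurons with inhibition radius 2, take the groups $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8\}$. The only admissible labellings are $1,2,3,1,2,3,1,2$ and $2,1,3,2,1,3,2,1$. They are the two patterns observed in Table 2 of Brause (1996).

### 4.2 A Ring without a Threshold

Some condition on $\Gamma$ is needed. Take a ring of five neurons with nearest-neighbour inhibition, $C=\operatorname{diag}(1.1,1,1)$ and any $\beta\ge0.1$. If all weights are eigenvectors and $s$ of them equal $\pm e_1$, at least $s-2$ edges join two of the latter. Hence $-2R_\Gamma\le5.2$.

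The umbrella of Lovász (1979) consists of five unit vectors $v_i\in\mathbb R^3$ with $v_i\perp v_{i+1}$ (indices modulo 5) and $(e_1^Tv_i)^2=1/\sqrt5$. The weights $w_i=C^{-1/2}v_i/|C^{-1/2}v_i|$ make neighbouring outputs uncorrelated and give

$$-2R_\Gamma=\frac{5}{1-1/(11\sqrt5)}>5.21 .$$

So no global minimum consists of eigenvectors, however strong the inhibition is.

## 5. CONCLUSION

For the completely connected network, $c_m/\lambda_m$ is the exact worst-case inhibition threshold for excluding all minima other than the PCA. Above it, and with the learning rate (2.5), the averaged rule finds the individual principal components from almost every initial state. The choice $\beta=1/\lambda_m$ suffices for every network size.

The threshold is sharp over all inputs with a given $\lambda_m$, and a particular spectrum may need less inhibition. We have not treated the boundary value $\beta\lambda_m=c_m$, the sample-by-sample stochastic rule, or the local minima of incompletely connected networks.

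## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n$, $m$ | numbers of inputs and neurons |
| $C$, $G$ | correlation matrices of input and output |
| $\lambda_i$, $e_i$ | eigenvalues and eigenvectors of $C$ |
| $W$, $U$ | input weights and lateral weights |
| $\beta$, $\gamma$, $\eta$ | inhibition factor and the two learning rates |
| $R$, $Q$ | objective function and its Hessian form on $\mathcal M$ |
| $\Theta$ | diagonal matrix of Lagrange multipliers |
| $\preceq$ | positive semidefinite order |

## APPENDIX A: THE SECOND-ORDER POINTS OF THE OBJECTIVE FUNCTION

Replacing $(C,U,\gamma,\beta)$ by $(\beta C,\beta U,\gamma/\beta,1)$ multiplies $R$ by $\beta$ and preserves the learning rule and condition (2.5). **In all appendices we therefore take $\beta=1$ and write $c=\lambda_m$.**

Put
$$N=-\operatorname{off}G,\qquad A=I+N,\qquad r_i=\sum_jN_{ij}^2 .$$
The Euclidean gradient is $\nabla R=-CWA$. Thus $W$ is stationary if and only if

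$$CWA=W\Theta,\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m). \tag{A.1}$$

Multiplying by $W^T$ and reading off the diagonal gives

$$G_{ii}=\theta_i+r_i. \tag{A.2}$$

For a matrix $X$ with columns $x_i$, write $\dot G=W^TCX+X^TCW$ and $\dot S=W^TX+X^TW$. Then $X$ is tangent to $\mathcal M$ if and only if $\dot S$ has zero diagonal. At a stationary point, the second derivative of $R$ along any curve in $\mathcal M$ with velocity $X$ is

$$Q(X)=\operatorname{tr}(\Theta X^TX)-\operatorname{tr}(AX^TCX)+\tfrac12\|\operatorname{off}\dot G\|^2. \tag{A.3}$$

In Lemmas 1 to 4, $W$ is a second-order point and $\mathcal V$ is its column space. Let $\mathcal E$ be the sum of the eigenspaces of $C$ with eigenvalues at least $c$, so that $\dim\mathcal E\ge m$.

**Lemma 1.** *All $\theta_i$ are positive, $\mathcal V$ is a $C$-invariant subspace of $\mathcal E$, and $\Theta\succeq cA$. If $N=0$, then $W$ is a PCA state.*

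**Proof:** Let $C_i=C-\sum_{j\ne i}Cw_jw_j^TC$. By (A.1), $C_iw_i=\theta_iw_i$. Varying only column $i$ in (A.3) gives $x^TC_ix\le\theta_i|x|^2$ for $x\perp w_i$. So $\theta_i$ is the largest eigenvalue of $C_i$. Some unit vector of $\mathcal E$ is orthogonal to the $m-1$ vectors $Cw_j$, $j\neq i$, whence $\theta_i\ge c>0$.

Now $W=CWA\Theta^{-1}$ gives $\mathcal V\subseteq C\mathcal V$. Hence $\mathcal V=C\mathcal V$, and $C$ is positive definite on $\mathcal V$. Put

$$Z=W\Theta^{1/2},\qquad K=\Theta^{-1/2}A\Theta^{-1/2},\qquad\text{so that}\quad CZK=Z. \tag{A.4}$$

If $e\in\mathcal V$ is an eigenvector of $C$ with eigenvalue $\mu$, then $Z^Te\ne0$ is an eigenvector of $K$ with eigenvalue $1/\mu$. If $e\perp\mathcal V$ is a unit eigenvector with eigenvalue $\lambda$, then

$$0\le Q(ez^T)=z^T(\Theta-\lambda A)z\qquad\text{for all }z\in\mathbb R^m. \tag{A.5}$$

If $\mathcal E\subseteq\mathcal V$, then $\mathcal V=\mathcal E$ has dimension $m$. The vectors $Z^Te$ then give a full eigenbasis of $K$, so $K\preceq I/c$. Otherwise the invariant space $\mathcal V^\perp$ contains an eigenvector with $\lambda\ge c$, and (A.5) again gives $K\preceq I/c$. In both cases $\Theta\succeq cA$. Also every $\mu$ is at least $c$, so $\mathcal V\subseteq\mathcal E$.

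If $N=0$, then $Cw_i=\theta_iw_i$ and $\theta_jw_i^Tw_j=G_{ij}=0$ for $i\ne j$. By (A.5), no eigenvalue on $\mathcal V^\perp$ exceeds $\min_i\theta_i$. So $W$ is a PCA state. Q.E.D.

**Lemma 2.** *If $c>c_m$, then $W$ has rank $m$.*

**Proof:** Since $K\preceq I/c_m$, we have $\Theta\succeq c_mA$. By (A.2),
$$G\succeq c_mI+\operatorname{diag}(r_i)-(1-c_m)N .$$
For a unit vector $z$ put $\varrho^2=\sum_iz_i^2r_i$. Two applications of Cauchy-Schwarz give
$$|z^TNz|\le\sum_i|z_i|\sqrt{r_i}\sqrt{1-z_i^2}\le\varrho\sqrt{m-1}.$$
Minimizing over $\varrho$ yields $z^TGz\ge c_m-(m-1)(1-c_m)^2/4$.

For $m\ge3$, eqn (2.4) gives
$$0<1-c_m<\frac{\sqrt{m(m-2)(2m-3)}}{(m-1)^2}<\sqrt{\frac2{m-1}} .$$
Thus $(m-1)(1-c_m)^2<2\le4c_m$, which also holds for $m=2$. So $G$ is positive definite. Q.E.D.

For positive definite $m\times m$ matrices define

$$\Phi(K)=\sum_i\frac1{K_{ii}}+\sum_{i<j}\frac{K_{ij}^2}{K_{ii}K_{jj}}.$$

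**Lemma 3.** *Let $W$ have rank $m$. Then $K$ in (A.4) is positive definite. If $O_t$ is a smooth curve of orthogonal matrices with $O_0=I$, then at $t=0$ the function $\Phi(O_tKO_t^T)$ has zero first derivative and nonpositive second derivative.*

**Proof:** The product $C(ZKZ^T)=ZZ^T$ is symmetric. So $C$ commutes with $ZKZ^T$, and hence with $ZZ^T$. Take a common orthonormal eigenbasis of $C$ and $ZZ^T$ in $\mathcal V$ as the columns of $E$. We obtain

$$CE=E\Lambda,\qquad Z=E\Sigma P^T,\qquad K=P\Lambda^{-1}P^T,$$

where $\Lambda=\operatorname{diag}(\mu_a)$ with $\mu_1\ge\dots\ge\mu_m>0$, $\Sigma$ is positive diagonal, and $P=Z^TE\Sigma^{-1}$ is orthogonal.

Put
$$K_t=O_tKO_t^T,\qquad\Theta_t=\operatorname{diag}\big(1/(K_t)_{ii}\big),\qquad I+N_t=\Theta_t^{1/2}K_t\Theta_t^{1/2}.$$
Then $N_t$ has zero diagonal, $\Theta_0=\Theta$ and $N_0=N$. We look for an upper triangular matrix $T$ such that $W_t=ET(O_tP)^T\Theta_t^{-1/2}$ satisfies

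$$W_t\in\mathcal M,\qquad\operatorname{off}(W_t^TCW_t)=-N_t. \tag{A.6}$$

These are $m(m+1)/2$ equations for as many unknowns. At $t=0$ they are solved by $T=\Sigma$.

Let the upper triangular matrix $H$ lie in the kernel of their derivative with respect to $T$. Then $X=EHP^T\Theta^{-1/2}$ is tangent and has $\operatorname{off}\dot G=0$. Hence
$$0\le Q(X)=\sum_{a\le b}H_{ab}^2\,(1-\mu_a/\mu_b).$$
Every term is nonpositive, so $H$ commutes with $\Lambda$. The diagonal matrix $\Xi=\Theta^{1/2}\dot G\Theta^{1/2}$ therefore satisfies
$$K\Xi=P(\Sigma H+H^T\Sigma)P^T=\Theta^{1/2}\dot S\Theta^{1/2}.$$
The right side has zero diagonal and $K_{ii}>0$, so $\Xi=0$. Thus $\Sigma H$ is both skew-symmetric and upper triangular, and $H=0$.

The implicit function theorem now gives a smooth solution $T=T(t)$ of (A.6). With $G_t=W_t^TCW_t$ we get

$$\begin{aligned}-2R(W_t)&=\operatorname{tr}\big(G_t(I+N_t)\big)+\tfrac12\|N_t\|^2=\sum_{a\le b}T_{ab}^2\frac{\mu_a}{\mu_b}+\tfrac12\|N_t\|^2\\&\ge\|T\|^2+\tfrac12\|N_t\|^2=\operatorname{tr}\Theta_t+\tfrac12\|N_t\|^2=\Phi(K_t),\end{aligned}$$

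with equality at $t=0$. Since $W_0=W$ is a second-order point, it follows that $\Phi(K_t)\le\Phi(K)+o(t^2)$. Q.E.D.

**Lemma 4.** *Let $W$ have rank $m$. Then for all $i\ne j$*

$$N_{ij}^2\,(G_{ii}+G_{jj}-1-N_{ij}^2)\le2N_{ij}\,(N^2)_{ij}. \tag{A.7}$$

**Proof:** Take $(i,j)=(1,2)$. Let $\kappa$ be the leading $2\times2$ block of $K$, let $k_l=(K_{1l},K_{2l})^T$, and put
$$h=\frac{\det\kappa}{\operatorname{tr}\kappa}=\frac{1-N_{12}^2}{\theta_1+\theta_2},\qquad B=(1-h)I+\sum_{l>2}\theta_lk_lk_l^T .$$
Rotate the first two coordinates by the angle $t/2$. This fixes $h$ and conjugates $\kappa$ and $B$ by the same rotation. Their diagonal entries become $\kappa_0\pm p(t)$ and $b_0\pm q(t)$, where
$$p''=-p,\qquad q''=-q,\qquad p'(0)=\kappa_{12},\qquad q'(0)=B_{12}.$$
Since $\kappa_{12}^2/(\kappa_{11}\kappa_{22})=1-h/\kappa_{11}-h/\kappa_{22}$, the function $\Phi(K_t)$ equals a constant plus

$$2\psi(t):=\frac{b_0+q}{\kappa_0+p}+\frac{b_0-q}{\kappa_0-p}=2\,\frac{b_0\kappa_0-pq}{\kappa_0^2-p^2}.$$

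Put $\sigma=\psi(0)$ and $s=\sigma p-q$. Then $(\psi-\sigma)(\kappa_0^2-p^2)$ differs from $ps$ by a constant. By Lemma 3 we have at $t=0$
$$p's+ps'=0,\qquad p's'\le ps .$$
The first relation gives $(ps)(p's')=-(p's)^2\le0$. Together with the second, it excludes $p's'>0$. Therefore $\sigma\kappa_{12}^2\le\kappa_{12}B_{12}$.

Finally, $\kappa_{12}=N_{12}/\sqrt{\theta_1\theta_2}$, $B_{12}=(N^2)_{12}/\sqrt{\theta_1\theta_2}$, and
$$2\sigma=(1-h)(\theta_1+\theta_2)+r_1+r_2-2N_{12}^2=G_{11}+G_{22}-1-N_{12}^2 .$$
Substitution gives (A.7). Q.E.D.

The last lemma uses the inequality of Okumura (1974): real numbers $a_1,\dots,a_m$ with sum zero satisfy
$$\Big|\sum a_i^3\Big|\le\frac{m-2}{\sqrt{m(m-1)}}\Big(\sum a_i^2\Big)^{3/2}.$$

**Lemma 5.** *Let $N$ be a symmetric $m\times m$ matrix with zero diagonal, and let $D\succeq N$ be diagonal. With $r_i=\sum_jN_{ij}^2$ put*
$$\nu=\|N\|^2,\qquad\tau=\operatorname{tr}N^3,\qquad\xi=\sum_iD_{ii}r_i,\qquad\omega=\sum_ir_i^2-\tfrac12\sum_{i,j}N_{ij}^4 .$$
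*Then $\xi,\omega\ge0$. If $\tau>0$, then $m\ge3$, and $y=\tau/((m-2)\nu)$ satisfies*
$$\xi\ge(m-1)\,y\,\nu,\qquad\omega\ge(m-\tfrac32)\,y^2\,\nu .$$

**Proof:** The first claim follows from $D_{ii}\ge0$ and $\sum_jN_{ij}^4\le r_i^2$. For $m=2$ we have $\tau=0$. Assume now $\tau>0$.

Let $n_i$ be column $i$ of $N$. Entry $i$ of $(D-N)n_i$ is $-r_i$. Cauchy-Schwarz for the semidefinite form $D-N$ gives
$$r_i^2\le D_{ii}\;n_i^T(D-N)n_i .$$
Multiply by $r_i$, take square roots and sum. Since $\sum_in_i^T(D-N)n_i=\xi-\tau$, Cauchy-Schwarz yields the first inequality in

$$\xi(\xi-\tau)\ge\Big(\sum_ir_i^{3/2}\Big)^2\ge\frac{\nu^3}m\ge\frac{m-1}{(m-2)^2}\,\tau^2 .$$

The second is the power mean inequality, and the third is Okumura's inequality for the eigenvalues of $N$. Solving for $\xi\ge0$ gives $\xi\ge\frac{m-1}{m-2}\tau=(m-1)y\nu$.

Next put $a=\sum_ir_i^2$ and $b=\sum_{i,j}N_{ij}^4$. The trace $\tau$ is the sum of $N_{jk}\cdot N_{ij}N_{ik}$ over distinct $i,j,k$. By Cauchy-Schwarz, $\tau^2\le(m-2)\nu\,(a-b)$. Also $a\le(m-1)b$, that is, $b\ge(a-b)/(m-2)$. Hence
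$$\omega=(a-b)+\frac b2\ge\frac{m-\frac32}{m-2}\,(a-b)\ge(m-\tfrac32)\,y^2\nu .$$
Q.E.D.

**Proof of Theorem 1(a):** Let $c>c_m$, and suppose that a second-order point has $N\ne0$. By Lemma 1, Lemma 5 applies with $D=\Theta/c-I$. By Lemma 2, the inequalities (A.7) hold. Summing them over $i<j$ and using (A.2) gives

$$(c-\tfrac12)\,\nu+c\,\xi+\omega-\tau\le0. \tag{A.8}$$

If $\tau\le0$, this contradicts $c>1/2$ and $\nu>0$. If $\tau>0$, Lemma 5 bounds the left side from below by

$$\nu\Big[c\,\big(1+(m-1)y\big)-\tfrac12-(m-2)y+(m-\tfrac32)y^2\Big]=\nu\,\big(1+(m-1)y\big)\big(c-f_m(y)\big).$$

This is positive, because $f_m\le c_m$ on $[0,1]$ and $f_m<0$ for $y>1$. So (A.8) is again contradicted. Hence $N=0$, and $W$ is a PCA state by Lemma 1. Q.E.D.

## APPENDIX B: THE MIXED MINIMA BELOW THE THRESHOLD

**Proof of Theorem 1(b):**

*The parameters.* Let $0<c<c_m$, and put
$$g(y)=\frac{(m-1)y(1-y)}{1+(m-1)y}=f_m(y)-\frac{(1-y)^2}{2(1+(m-1)y)}.$$
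The supremum $y_0$ of $\{y\in[0,1]:f_m(y)>c\}$ lies in $(0,1)$, and $g(y_0)<f_m(y_0)=c$. So we can fix $y\in(0,1)$ with $g(y)<c<f_m(y)$. Define
$$\theta=c\,(1+(m-1)y),\qquad L=\frac\theta{1-y}>c,\qquad\varepsilon=\theta-(m-1)y(1-y).$$
Our choice of $y$ means that

$$0<\varepsilon<\tfrac12(1-y)^2. \tag{B.1}$$

*The stationary point.* First let $n=m$. With $e=(1,\dots,1)^T/\sqrt m$ and $\Pi=I-ee^T$, put

$$C=L\,\Pi+c\,ee^T,\qquad W=s_1\Pi+s_2\,ee^T,\qquad s_1=\sqrt{\frac{\varepsilon+my}L},\quad s_2=\sqrt{\frac\varepsilon c}.$$

Then $G=\varepsilon I+my\,\Pi$. So $N_{ij}=y$ for $i\ne j$, and $A=\theta C^{-1}$. The matrix $W^TW=GA/\theta$ has the diagonal entries $(\varepsilon+(m-1)y-(m-1)y^2)/\theta=1$. Thus $W\in\mathcal M$, and (A.1) holds with $\Theta=\theta I$.

*The Hessian.* Write a tangent matrix as
$$X=X_0+ae^T+eb^T+\chi\,ee^T,\qquad X_0=\Pi X\Pi,\quad a,b\perp e,$$
and put $F=\operatorname{off}\dot G$. Eqn (A.3) becomes

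$$Q(X)=my\,(c|b|^2-L|a|^2)+\tfrac12\|F\|^2. \tag{B.2}$$

We have $\dot G-L\dot S=(c-L)s_2(eb^T+be^T+2\chi ee^T)$. Since $\dot S$ has zero diagonal,
$$\dot G_{ii}=2(c-L)s_2\,(b_i/\sqrt m+\chi/m).$$
Together with $\Pi\dot Ge=Ls_1a+cs_2b$ and $L-c=cmy/(1-y)$, this gives

$$v:=\Pi Fe=Ls_1\,a+\frac{1+y}{1-y}\,cs_2\,b. \tag{B.3}$$

Because $F$ is symmetric with zero diagonal and $v\perp e$,
$$|v|^2=\tfrac12\operatorname{tr}\big(F\operatorname{off}(ve^T+ev^T)\big)\le\tfrac12\|F\|\,|v|\sqrt{2-4/m}.$$
Hence $|v|^2\le\frac{m-2}{2m}\|F\|^2$. Solving (B.3) for $a$ and applying Cauchy-Schwarz, we obtain

$$myL|a|^2\le\vartheta\,\Big(\tfrac12\|F\|^2+myc|b|^2\Big),\qquad\vartheta=\frac{(m-2)y+\varepsilon(1+y)^2/(1-y)^2}{\varepsilon+my}.$$

The upper bound in (B.1) is equivalent to $\vartheta<1$. So $Q\ge0$ by (B.2), and $Q(X)=0$ forces $F=0$ and $a=b=0$.

In that case $\dot G$ is diagonal and $\dot S=C^{-1}\dot G$ has zero diagonal, so $\dot G=\dot S=0$. Thus $\chi=0$ and $X_0$ is skew-symmetric. These $X$ are precisely the tangent vectors of the compact orbit
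$$\mathcal O=\{OW:\ O^TO=I,\ Oe=e\}.$$
The matrices $O$ commute with $C$ and so preserve $R$.

If $n>m$, extend $C$ by a diagonal block with distinct entries in $(0,c)$, and extend the matrices of $\mathcal O$ by zero rows. An additional row $z^T$ of $X$, belonging to the eigenvalue $\lambda<c$, changes neither $\dot G$ nor $\dot S$. It adds the positive definite term $z^T(\theta I-\lambda A)z$ to $Q$.

*Distinct eigenvalues.* We have shown that $\mathcal O$ is a compact manifold of stationary points with positive definite Hessian in the normal directions. Its points are therefore local minima. Moreover, $\mathcal O$ has arbitrarily small compact neighbourhoods $\mathcal U$ on whose boundary $R$ is strictly larger than on $\mathcal O$.

Each column of a matrix in $\mathcal O$ has nonzero components in the eigenspaces of both $L$ and $c$. So we can choose $\mathcal U$ such that no column of any matrix in $\mathcal U$ is an eigenvector. By compactness, both properties of $\mathcal U$ survive a small change of $C$.

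Split $L$ into distinct nearby eigenvalues, keeping $\lambda_m=c$. The new objective function takes its minimum over $\mathcal U$ at an interior point, which is the required local minimum. Q.E.D.

## APPENDIX C: THE GLOBAL MINIMA

**Proof of Theorem 2:** Let $c>1/2$ and let $W$ be a global minimum. By Lemma 1, its columns lie in an $m$-dimensional invariant subspace of $\mathcal E$. Work in that subspace, and let $C_0\succeq cI$ be the restriction of $C$. Since $S=W^TW$ has unit diagonal,

$$\begin{aligned}0&\le\operatorname{tr}\big((C_0-cI)(I-WW^T)^2\big)\\&=\operatorname{tr}C_0-\operatorname{tr}G+\sum_{i\ne j}\big(G_{ij}S_{ij}-cS_{ij}^2\big)\le\operatorname{tr}C_0-\operatorname{tr}G+\frac{\|N\|^2}{4c}.\end{aligned}$$

As $\operatorname{tr}C_0\le\lambda_1+\dots+\lambda_m$, it follows that
$$2R(W)\ge-(\lambda_1+\dots+\lambda_m)+\Big(\frac12-\frac1{4c}\Big)\|N\|^2 .$$
Every PCA state has $2R=-(\lambda_1+\dots+\lambda_m)$. Hence $N=0$, the minimum $W$ is a PCA state by Lemma 1, and all PCA states are global minima.

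For the second claim, consider a PCA state and number the neurons and eigenvectors so that $w_i=e_i$. With $X_{ai}=e_a^Tx_i$, eqn (A.3) reads

$$Q=\sum_{i\le m<a}(\lambda_i-\lambda_a)X_{ai}^2+\sum_{i<j\le m}\Big[(\lambda_i-\lambda_j)(X_{ji}^2-X_{ij}^2)+(\lambda_jX_{ji}+\lambda_iX_{ij})^2\Big]. \tag{C.1}$$

The form in brackets has the determinant $(\lambda_i-\lambda_j)^2(\lambda_i+\lambda_j-1)$, in agreement with the critical coupling of Leen (1991). If $c<1/2$, choose $c<\lambda_{m-1}<1-c$. The determinant for the pair $(m-1,m)$ is then negative. Q.E.D.

## APPENDIX D: THE ITERATION OF THE WEIGHTS

The passage from descent to convergence follows the method of Absil et al. (2005). The exclusion of saddle points follows Lee et al. (2019). We use two published results.

* *Gradient inequality* (Łojasiewicz, 1965). If $V$ is real analytic near $z_*$, there are $\alpha\in(0,\frac12]$ and $k>0$ such that $|V(z)-V(z_*)|^{1-\alpha}\le k\|\operatorname{grad}V(z)\|$ near $z_*$. In charts, this applies to analytic manifolds.
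* *Centre-stable manifold theorem* (Shub, 1987, Theorem III.7). Suppose a smooth local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than 1. Then the points whose forward orbits stay in a suitable neighbourhood of the fixed point lie in a $C^1$ submanifold of positive codimension.

**Proof of Theorem 3:**

*Descent.* Put $M=\lambda_1+m\lambda_1^2$, so that $\gamma M\le\eta/10$. On the convex set of matrices with columns of length at most 1, the operator norm of $CW$ is at most $\sqrt M$. There the map $W\mapsto\operatorname{off}G$ has Lipschitz constant at most $2\sqrt M$. The Euclidean Hessian $X\mapsto-CXA+CW\operatorname{off}\dot G$ has norm at most $3M$.

Mark the next iterate by $+$, and put
$$Y=U+\operatorname{off}G,\qquad\Delta=W^+-W,\qquad V=R+\tfrac14\|Y\|^2 .$$
The columns $g_i$ of $CW(I+U)=-\nabla R+CWY$ satisfy $|g_i|\le M$. So $\rho_i=|w_i+\gamma g_i|$ lies in $[0.9,1.1]$. From $\gamma g_i=\rho_iw_i^+-w_i$ we get
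$$\gamma\,g_i^T(w_i^+-w_i)=\tfrac12(1+\rho_i)\,|w_i^+-w_i|^2 .$$
Taylor's formula therefore gives
$$R^+-R\le-\Big(\frac1{2\gamma}-\frac{3M}2\Big)\|\Delta\|^2+\sqrt M\,\|Y\|\,\|\Delta\| .$$
Next, $Y^+=(1-\eta)(Y+\operatorname{off}G^+-\operatorname{off}G)$. By convexity of the square,
$$\|Y^+\|^2\le(1-\eta)\|Y\|^2+\frac{4M}\eta\|\Delta\|^2 .$$
Using $\sqrt M\|Y\|\|\Delta\|\le\frac\eta8\|Y\|^2+\frac{2M}\eta\|\Delta\|^2$, we arrive at

$$V^+-V\le-\frac1{20\gamma}\|\Delta\|^2-\frac\eta8\|Y\|^2. \tag{D.1}$$

*Parts (a) and (c).* Write $z_t=(W(t),U(t))$ and $V_t=V(z_t)$. The component of $g_i$ orthogonal to $w_i$ has length at most $\rho_i|w_i^+-w_i|/\gamma$. Also $U^+-U=-\eta(Y+\operatorname{off}G^+-\operatorname{off}G)$. So both $\|\operatorname{grad}V(z_t)\|$ and $\|z_{t+1}-z_t\|$ are bounded by a constant times $\|\Delta\|+\|Y\|$.

Fix a state $z_*$ and put $V_*=V(z_*)$. Suppose that $z_t$ is near $z_*$ and $V_{t+1}\ge V_*$. Then (D.1), the gradient inequality and the concavity of $s\mapsto s^\alpha$ give, for a constant $k'$,

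$$\|z_{t+1}-z_t\|\le k'\big[(V_t-V_*)^\alpha-(V_{t+1}-V_*)^\alpha\big]. \tag{D.2}$$

If $V_t=V_*$, both sides vanish by (D.1).

First let $z_*$ be an accumulation point of a trajectory, which exists by compactness. Then $V_t\downarrow V_*$. Once $z_t$ is close enough to $z_*$, the telescoping sum of (D.2) keeps the trajectory near $z_*$ and bounds its length. So $z_t\to z_*$. By (D.1), $\Delta\to0$ and $Y\to0$, and hence the gradient of $R$ on $\mathcal M$ vanishes in the limit. This proves (a).

Now let $z_*=(W,-\operatorname{off}G)$ with $W$ a local minimum of $R$. It is a fixed point of the rule and a local minimum of $V$. By continuity, $V_{t+1}\ge V_*$ whenever $z_t$ is near $z_*$. By (D.2), all trajectories starting close enough to $z_*$ remain in any prescribed neighbourhood of it. Applied to the minimum of Theorem 1(b), this proves (c).

*The iteration is a local diffeomorphism.* Let either $U$ be fixed or $U=-\operatorname{off}G$. The derivative of $W\mapsto W^+$ sends a tangent matrix $X$ to the matrix with columns
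$$\rho_i^{-1}\big(I-w_i^+w_i^{+T}\big)(x_i+\gamma\dot g_i).$$
In both cases the matrix with columns $\gamma\dot g_i$ has norm at most $3\gamma M\|X\|\le0.3\|X\|$. Moreover $|x_i^Tw_i^+|\le|x_i|/9$, so the projection of $x_i$ has length at least $\frac89|x_i|$. The derivative is therefore injective.

For $\eta<1$, step (2.2) is invertible in $U$. The whole iteration is then a local diffeomorphism on a neighbourhood of the state space. For $\eta=1$, the first step is a local diffeomorphism of $\mathcal M$ for each fixed $U(0)$. All later steps iterate the local diffeomorphism of $\mathcal M$ given by $U=-\operatorname{off}G$.

*Part (b).* Consider a fixed point at which $Q$ takes a negative value. There $\rho_i=1+\gamma\theta_i$. An eigenvector $(X,\dot U)$ of the linearized rule with eigenvalue $\zeta>1$ must by (2.2) satisfy
$$\dot U=-\frac{\eta\zeta}{\zeta-1+\eta}\operatorname{off}\dot G .$$
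After this substitution, the eigenvalue equation from (2.1) says that $X$ lies in the kernel of the following quadratic form on the tangent space:

$$(\zeta-1)\sum_i\rho_i|x_i|^2+\gamma\,Q(X)+\frac\gamma2\Big(\frac{\eta\zeta}{\zeta-1+\eta}-1\Big)\|\operatorname{off}\dot G\|^2 .$$

This form has a negative direction at $\zeta=1$ and is positive definite for large $\zeta$. So it is singular for some $\zeta>1$, and this $\zeta$ is an eigenvalue. For $\eta=1$ the same calculation applies to the map on $\mathcal M$.

Cover all such fixed points by countably many neighbourhoods given by the centre-stable manifold theorem. A trajectory converging to one of these points eventually lies in one of countably many null sets. Preimages of null sets under local diffeomorphisms are null. Hence the initial states of these trajectories form a null set; for $\eta=1$ we also use Fubini's theorem in $U(0)$.

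By (a), every other trajectory converges to a second-order point. By Theorem 1(a) this is a PCA state, and so $U(t)\to0$.

If $\lambda_1,\dots,\lambda_m$ are simple, the form (C.1) is positive definite, because $\lambda_i+\lambda_j\ge2c>1$. The limit is then a nondegenerate minimum of $V$, and we may take $\alpha=1/2$. Eqn (D.1) gives $V_t-V_{t+1}\ge k''(V_t-V_*)$ for some $k''>0$ and all large $t$. So $V_t-V_*$ decays geometrically, and by (D.2) so does $\|z_t-z_*\|$. Q.E.D.

**The order of the learning rate.** Let $\eta=1$, $m\ge7$, $\lambda_1>\lambda_2$ and $\lambda_1\ge1/2$, and suppose that $\gamma(m-6)\lambda_1^2>2$. In the state $w_1=\dots=w_m=e_1$ we have $\tilde w_i=\rho e_1$ with
$$\rho=1+\gamma\lambda_1\big(1-(m-1)\lambda_1\big)<-1-\gamma\lambda_2(1+\lambda_1).$$
This state changes its sign in every step. Tangent perturbations have $\dot G=0$, so their multipliers are
$$\frac{1+\gamma\lambda_a(1+\lambda_1)}{|\rho|}\qquad\text{and}\qquad\frac{1+\gamma\lambda_a\big(1-(m-1)\lambda_1\big)}{|\rho|},\qquad a\ge2 .$$
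All have modulus less than 1, so this cycle of period two attracts an open set. In the original units, the conclusion of Theorem 3(b) therefore fails for these inputs once $\gamma>2/((m-6)\beta\lambda_1^2)$.
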